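# The price of locked covariances in Gaussian-mixture variational inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variational calculations with Gaussian mixtures are often simplified by "locking" the components, so that all covariance matrices are multiples of a single one. We determine the cost of this restriction for targets that consist of a Gaussian density and factors whose logarithms are Lipschitz functions of one linear form each. Let $\Lambda$ be the sum of the standardized Lipschitz constants. For fixed $\Lambda$, the Kullback–Leibler error of the best mixture with $k$ components and $\ell$ covariance shapes is $(\ell\log k)^{-1+o(1)}$, in the worst case over such targets in all dimensions. Thus unrestricted mixtures converge almost at the rate $1/k$ in every dimension, with a prefactor that is necessarily at least exponential in $\Lambda$, while locked mixtures can converge logarithmically. The lower bounds are attained by the Bayesian lasso. The gap also occurs for a single fixed posterior. For the sigmoidal Cox process on the $D$-dimensional torus with a Matérn-type prior of smoothness $\nu$, unrestricted mixtures have error at most $k^{-1+o(1)}$ for every $\nu>0$. Locked mixtures achieve a polynomial rate if and only if $\nu>D/2$. All results concern best approximations, and not the algorithms used to find them.

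**AMS subject classifications:** Primary 62F15; secondary 62E17, 41A25.

**Keywords and phrases:** Variational inference, normal mixtures, dimension-free approximation, Bayesian lasso, Cox process.

## 1. Introduction

Variational Bayes replaces a posterior $p$ by the member $q$ of a tractable family that minimizes the Kullback–Leibler (KL) divergence $K(q|p)=\int q\log(q/p)$. Mixtures of normal distributions are an obvious enlargement of the Gaussian family, but their entropy has no closed form. Zobay (2014) made them computable by bounding the entropy through pairwise overlaps and by *locking* the covariances, $\Sigma_i=\lambda_i^2\Sigma_0$. Shared and isotropic covariances, which are special cases of locking, remain in use (Huix, Korba, Durmus and Moulines 2024; Petit-Talamon, Lambert and Korba 2025).

In Zobay's examples the benefit of mixtures faded as the dimension grew. He named locking as one possible cause and left the matter open. Two questions arise. Can Gaussian mixtures approximate common posteriors at a rate that does not depend on the dimension? If so, how much of that rate survives locking?

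Earlier theory does not settle either question. Jaakkola and Jordan (1998) showed that $k$ components gain at most $\log k$ over one, whether or not they are locked. Bounds of order $1/k$ or $(\log k)/k$ are known for targets that are assumed to be continuous mixtures (Li and Barron 1999; Huix et al. 2024; Petit-Talamon et al. 2025). Their constants depend on the assumed representation and can be exponential in the dimension, or infinite. For smoothness classes the exponent of the rate deteriorates with the dimension (Nguyen, Nguyen, Westerhout and Guo 2025). Katsevich and Rigollet (2024) treat a single Gaussian in large samples. On function spaces, Pinski, Simpson, Stuart and Weber (2015) prove that best mixtures exist, without giving rates.

Here we answer both questions for Gaussian densities multiplied by log-Lipschitz functions of linear forms. When the sum of the standardized Lipschitz constants is bounded, the worst-case error with $k$ components and $\ell$ covariance shapes is $(\ell\log k)^{-1+o(1)}$. The dimension and the number of factors do not enter. For a Cox process posterior, we then find the exact smoothness of the prior at which locked mixtures stop converging polynomially.

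The upper bounds rest on a representation of the target as a mixture of Gaussian regression posteriors, indexed by a Poisson process of pseudo-observations at all noise levels. Latent Poisson processes were used for the sigmoidal Cox model by Adams, Murray and MacKay (2009). Donner and Opper (2018) made that model conditionally Gaussian with the Pólya–Gamma variables of Polson, Scott and Windle (2013). Our representation needs only Lipschitz continuity and an arbitrarily accurate truncation. The main step is a dimension-free bound on the information that its latent variable carries.

Section 2 states the worst-case results. Section 3 constructs the approximations, and Sec. 4 obtains the lower bounds from the Bayesian lasso. Section 5 treats the Cox process, and Sec. 6 concludes. The longer proofs are in the appendices.

## 2. Variational approximations with locked and unlocked mixtures

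### 2.1. Targets and trial functions

We consider densities on $\mathbb R^d$ of the form

$$p(x)\propto \mathcal N(x;m_0,\Sigma_0)\exp\Big[-\sum_{j}\varphi_j(a_j^Tx)\Big],\tag{1}$$

with finitely many Lipschitz functions $\varphi_j$. For $\Lambda\ge1$, let $\mathcal P(\Lambda)$ contain all such densities, in all dimensions, for which

$$\sum_j \operatorname{Lip}(\varphi_j)\,(a_j^T\Sigma_0a_j)^{1/2}\le\Lambda .$$

The form (1) covers logistic, quantile and Student-$t$ regression with Gaussian priors, and linear Gaussian state processes observed with Laplace noise. It also covers the Bayesian lasso with known variance and a design of full column rank, where the Gaussian factor is the likelihood. Log-concavity is not required.

Let $\mathcal Q_{k,\ell}$ be the set of mixtures of at most $k$ nondegenerate normals, each of whose covariances is a positive multiple of one of $\ell$ matrices. These matrices, which we call *shapes*, are optimized along with all other parameters. The locked family is $\mathcal Q_{k,1}$, and the unrestricted family is $\mathcal Q_{k,k}$. We write

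$$\varepsilon_{k,\ell}(p)=\inf_{q\in\mathcal Q_{k,\ell}}K(q|p),\qquad \mathcal E_{k,\ell}(\Lambda)=\sup_{p\in\mathcal P(\Lambda)}\varepsilon_{k,\ell}(p).$$

Positive constants $c,C$ may change from line to line. They are absolute unless stated otherwise.

**Theorem 1.** *For every $\eta\in(0,1)$ there is $C_\eta$ such that, for all $\Lambda\ge1$ and $k\ge1$,*

$$c\Lambda-\log k\;\le\;\mathcal E_{k,k}(\Lambda)\;\le\;(2\Lambda)^{C_\eta\Lambda}\,k^{-1+\eta}.$$

**Theorem 2.** *If $\Lambda\ge1$ and $\log k\ge12\Lambda$, then*

$$\frac{c\,\Lambda^2}{\log k\,\log^3(\Lambda^{-1}\log k)}\;\le\;\mathcal E_{k,1}(\Lambda)\;\le\;\frac{C\Lambda^2}{\log k}.$$

**Theorem 3.** *Fix $\Lambda\ge1$. As $k\to\infty$, uniformly in $1\le\ell\le k$,*

$$\mathcal E_{k,\ell}(\Lambda)=(\ell\log k)^{-1+o(1)}.$$

To guarantee a small error $\varepsilon$ on $\mathcal P(\Lambda)$, unrestricted mixtures therefore need $\log k$ of order $\Lambda+\log(1/\varepsilon)$, up to a factor $\log2\Lambda$ in the first term. Locked mixtures need $\log k$ of order $\Lambda^2/\varepsilon$, up to logarithmic factors.

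### 2.2. General considerations

The families $\mathcal Q_{k,\ell}$ are affinely invariant. For the upper bounds we may therefore assume that

$$p(x)\propto e^{-|x|^2/2-\Phi(x)},\qquad \Phi(x)=\sum_j\lambda_j\varphi_j(v_j^Tx),$$

with $|v_j|=1$, $\operatorname{Lip}(\varphi_j)\le1$, $\varphi_j(0)=0$, $\lambda_j>0$ and $\sum_j\lambda_j\le\Lambda$. We put $G=\sum_j\lambda_jv_jv_j^T$, so that $\operatorname{tr}G\le\Lambda$. Standard normal variables and vectors are denoted by $Z$.

We use four standard facts.

(i) The inequality $\mathbb E_qf\le K(q|p')+\log\mathbb E_{p'}e^f$, with $f=\log(p'/p)$, gives

$$K(q|p)\le2K(q|p')+\log\int p'^2/p.\tag{2}$$

(ii) Suppose that $-\log p(x)-x^TQx/2$ is convex and $|f(x)-f(x')|\le L|Q^{1/2}(x-x')|$. Gaussian concentration (Ledoux 2001) and the inequality in (i) give

$$\log\mathbb E_pe^{f-\mathbb E_pf}\le L^2/2,\qquad K(q|p)\ge(\mathbb E_qf-\mathbb E_pf)^2/(2L^2).\tag{3}$$

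(iii) A mixture $q=\sum_{i\le k}w_iq_i$ satisfies $q\ge w_iq_i$. This gives the bound of Jaakkola and Jordan,

$$\sum_iw_iK(q_i|p)\le K(q|p)+\log k.\tag{4}$$

(iv) For $c_i>0$,

$$x^T\Big(I+\sum_ic_iv_iv_i^T\Big)^{-1}x=\min_s\Big\{\big|x-\sum_is_iv_i\big|^2+\sum_is_i^2/c_i\Big\}.\tag{5}$$

The first lemma is the usual random-coding estimate (see, e.g., Hayashi 2006).

**Lemma 1.** *Let $X$ have density $p'$, and conditional density $q_\theta$ given a random variable $\theta$. Let $q=k^{-1}\sum_{i\le k}q_{\theta_i}$ with independent copies $\theta_i$ of $\theta$. For $0<\beta\le1$ and any density $p$,*

$$\mathbb EK(q|p)\le K(p'|p)+\frac{1}{\beta k^{\beta}}\,\mathbb E\Big[\frac{q_\theta(X)}{p'(X)}\Big]^\beta .$$

*Proof.* Since $\mathbb Eq=p'$, we have $\mathbb EK(q|p)=K(p'|p)+\mathbb EK(q|p')$. By symmetry, the last term equals $\mathbb E\int q_{\theta_1}\log(q/p')$. Jensen's inequality in $\theta_2,\dots,\theta_k$ bounds it by $\mathbb E\log[1+q_\theta(X)/(kp'(X))]$. Finally, $\log(1+u)\le u^\beta/\beta$. □

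The second lemma gives a Gaussian envelope of the target. The argument is of the type used for the Wills functional (Vitale 1996).

**Lemma 2.** *For all $x$,*

$$p(x)\le e^{3\Lambda/2}(2\pi)^{-d/2}e^{-x^T(I+G)^{-1}x/2}\le e^{2\Lambda}\mathcal N(x;0,I+G).$$

*Proof.* Let $u=\sum_j\lambda_jt_jv_j$ be the projection of $x$ onto the convex set of all such sums with $|t_j|\le1$. Then $u$ maximizes the inner product with $x-u$ over that set. Hence

$$\Phi(u)-\Phi(x)\le\sum_j\lambda_j|v_j^T(x-u)|=u^T(x-u).$$

A shift by $u$ and Jensen's inequality give

$$\mathbb Ee^{-\Phi(Z)}=\mathbb Ee^{-\Phi(Z+u)-u^TZ-|u|^2/2}\ge e^{-\Phi(u)-\Lambda-|u|^2/2}.$$

Together these yield $p(x)\le(2\pi)^{-d/2}e^{\Lambda-|x-u|^2/2}$. By (5), $|x-u|^2+\Lambda\ge x^T(I+G)^{-1}x$. The second inequality follows from $\det(I+G)\le e^\Lambda$. □

## 3. Construction of normal mixtures

### 3.1. Gaussian pseudo-observations

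Fix $H\ge\Lambda+1$. Let $\tilde\varphi_j$ agree with $\varphi_j$ on $[-H,H]$ and be continued by constants outside. Define $\tilde\Phi$ and $\tilde p$ accordingly.

Both $\Phi$ and $\tilde\Phi$ are $\Lambda$-Lipschitz. A shift of the integration variable therefore shows that $\mathbb Ee^{sv_j^TX}\le e^{s^2/2+\Lambda|s|}$ under both $p$ and $\tilde p$. Hence $\mathbb E(|v_j^TX|-H)_+\le2e^{-(H-\Lambda)^2/2}$, and

$$K(\tilde p|p)\le K(\tilde p|p)+K(p|\tilde p)=(\mathbb E_{\tilde p}-\mathbb E_p)(\Phi-\tilde\Phi)\le4\Lambda e^{-(H-\Lambda)^2/2}.\tag{6}$$

Let $g_h$ be the density of $\mathcal N(0,h^2)$, and let $h_n=2^{-n}H$ for $n\ge0$. Put

$$f_{j0}=\tilde\varphi_j,\qquad f_{jn}=\tilde\varphi_j-\tilde\varphi_j*g_{\sqrt3h_n}\quad(n\ge1).$$

For $n\ge1$ we have $f_{jn}*g_{h_n}=\tilde\varphi_j*g_{h_n}-\tilde\varphi_j*g_{h_{n-1}}$. The Lipschitz condition and telescoping give

$$|f_{jn}|\le2h_n,\qquad\sum_{n\ge0}f_{jn}*g_{h_n}=\tilde\varphi_j.\tag{7}$$

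Now fix $t\ge1$ and draw $X\sim\tilde p$. Given $X=x$, let $\theta$ be a Poisson process of triples $(j,n,b)$ with intensity

$$\lambda_j\,[\,3th_n-f_{jn}(b)\,]\;g_{h_n}(b-v_j^Tx)\,db.\tag{8}$$

The bracket lies between $th_n$ and $5th_n$. Each triple can be read as an observation $b$ of $v_j^Tx$ with standard error $h_n$. We write $v_i,h_i,b_i$ for the direction, standard error and value of the $i$th point of $\theta$, and set $A=\sum_iv_iv_i^T/h_i^2$.

**Proposition 1.** *Given $\theta$, the vector $X$ has the normal distribution*

$$q_\theta=\mathcal N\Big((I+A)^{-1}\sum_i b_iv_i/h_i^2,\;(I+A)^{-1}\Big).$$

*Proof.* By (7), the total mass of (8) is a finite constant minus $\tilde\Phi(x)$. As a function of $x$, the Poisson likelihood of $\theta$ is thus proportional to $e^{\tilde\Phi(x)}\prod_ig_{h_i}(b_i-v_i^Tx)$. Its first factor cancels the non-Gaussian factor of $\tilde p$. □

**Proposition 2.** *For $0<\beta<1$ there is $C_\beta$, depending only on $\beta$, such that*

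$$\mathbb E\Big[\frac{q_\theta(X)}{\tilde p(X)}\Big]^\beta\le\exp(C_\beta\,t\Lambda\log H).$$

The proof is in Appendix A. There are about $t\Lambda h$ observations at noise level $h$. Precise observations are informative but rare, and each of the many imprecise ones contributes only $O(1/h)$ to the exponent.

### 3.2. Unrestricted covariances

*Proof of Theorem 1.* Take $t=1$, $\beta=1-\eta/2$ and $H=\Lambda+1+\sqrt{2\log k}$. Lemma 1, (6) and the two propositions give

$$\varepsilon_{k,k}(p)\le4\Lambda/k+2k^{-1+\eta/2}\exp(C_\eta\Lambda\log H).$$

We have $\Lambda\log H\le\Lambda\log2\Lambda+\sqrt{\log k}$. Since $C_\eta\sqrt{\log k}\le\frac\eta2\log k+C_\eta^2/(2\eta)$, the upper bound follows.

For the lower bound, let $p$ be the product of $\lfloor\Lambda\rfloor$ copies of the density proportional to $e^{-y^2/2-|y|}$. The divergence of any Gaussian from $p$ is at least the sum of the marginal divergences, and hence at least $c\Lambda$. Now apply (4). □

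### 3.3. One shape

For a common covariance we condition on an ordinary noisy observation. This device underlies the measure decompositions of Eldan (2018) and El Alaoui and Montanari (2022).

*Proof of the upper bound in Theorem 2.* Let $X\sim p$ and $Y=(tG)^{1/2}X+Z$. Given $Y=y$, the density of $X$ is proportional to $q_ye^{-\Phi}$, where

$$q_y=\mathcal N(m_y,\Sigma),\qquad\Sigma=(I+tG)^{-1},\qquad m_y=\Sigma(tG)^{1/2}y.$$

By Cauchy–Schwarz, $|\Phi(x)-\Phi(x')|\le\sqrt{\Lambda/t}\,|\Sigma^{-1/2}(x-x')|$. By (3), the divergence of $q_y$ from the conditional law is at most $\Lambda/(2t)$. By convexity, $p'=\mathbb Eq_Y$ satisfies $K(p'|p)\le\Lambda/(2t)$.

Let $Y^0$ be generated like $Y$, but from $X\sim\mathcal N(0,I+G)$. By Lemma 2, the density of $Y$ is at most $e^{2\Lambda}$ times that of $Y^0$. The density $r=\mathbb Eq_{Y^0}$ is normal with covariance $\Sigma'=I+(tG\Sigma)^2G\preceq I+G$. A Gaussian integration in the eigenbasis of $G$ gives

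$$\mathbb E\int q_{Y^0}^2/r=\det\Sigma'/\det\Sigma\le e^{(t+1)\Lambda}.$$

Draw $X'\sim q_Y$. Since $\mathbb E[r(X')/p'(X')]=1$, Cauchy–Schwarz yields

$$\mathbb E\Big[\frac{q_Y(X')}{p'(X')}\Big]^{1/2}\le\Big(\mathbb E\int q_Y^2/r\Big)^{1/2}\le e^{(t+3)\Lambda/2}.$$

Choose $t=\log k/(4\Lambda)\ge3$. Lemma 1 gives $\varepsilon_{k,1}(p)\le2\Lambda^2/\log k+2k^{-1/4}$. □

### 3.4. An intermediate number of shapes

*Proof of the upper bound in Theorem 3.* Constants may depend on $\Lambda$ here. Put $M=\ell\log k$. If $\log k<\log^2M$, then $\ell=M^{1-o(1)}$, and it suffices to apply Theorem 1 with $\ell$ components. So assume that $\log k\ge\log^2M$.

In the construction of Sec. 3.1, let $\omega$ record the number of points of $\theta$ with each label $(j,n)$. The covariance of $q_\theta$ depends only on $\omega$. Let $\tilde p_\omega$ be the law of $X$ given $\omega$.

Draw $\omega_1,\dots,\omega_\ell$ independently. For each of them, draw $k'=\lfloor k/\ell\rfloor$ conditionally independent values of $\theta$. The average $q$ of the resulting normals belongs to $\mathcal Q_{k,\ell}$. Its conditional mean is $\bar q=\ell^{-1}\sum_u\tilde p_{\omega_u}$, so that

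$$\mathbb EK(q|p)=\mathbb EK(q|\bar q)+\mathbb EK(\bar q|\tilde p)+K(\tilde p|p).$$

For the first term, use joint convexity of $K$ and apply Lemma 1 conditionally on $\omega$, with $\beta=1/4$. Cauchy–Schwarz, the identity $\mathbb E[\tilde p(X)/\tilde p_\omega(X)]=1$ and Proposition 2 give

$$\mathbb EK(q|\bar q)\le4k'^{-1/4}\,\mathbb E\Big[\frac{q_\theta(X)}{\tilde p_\omega(X)}\Big]^{1/4}\le4k'^{-1/4}e^{Ct\log H}.$$

The second term is at most $\ell^{-1}\mathbb E\chi^2(\tilde p_\omega|\tilde p)$. Let $P_x$ be the law of $\omega$ given $X=x$. By Bayes' formula and convexity,

$$\mathbb E\chi^2(\tilde p_\omega|\tilde p)=\mathbb E\chi^2(P_X|\mathbb EP_X)\le\sup_{x,x'}\chi^2(P_x|P_{x'}).$$

Under $P_x$ the counts are independent Poisson variables. Their means $\mu_{jn}(x)$ are at least $t\lambda_jh_n$ and vary with $x$ by at most $4\lambda_jh_n$. Hence

$$1+\chi^2(P_x|P_{x'})=\exp\sum_{j,n}\frac{(\mu_{jn}(x)-\mu_{jn}(x'))^2}{\mu_{jn}(x')}\le e^{32\Lambda H/t}.$$

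Take $H=\Lambda+1+\sqrt{2\log M}$ and $t=c\log k/\log H$, with $c$ small. For large $k$ we have $k'\ge\sqrt k$ and $t\ge32\Lambda H$. The three terms are then at most $4k^{-1/16}$, $CH\log H/M$ and $4\Lambda/M$. Each is at most $M^{-1+o(1)}$. □

In the original coordinates, all components constructed in this section have precision $\Sigma_0^{-1}+\sum_jc_ja_ja_j^T$. This is the form that Opper and Archambeau (2009) found for a single Gaussian. For a Gauss–Markov state process it is tridiagonal. The band restriction adopted by Zobay (2014) is therefore compatible with all the rates above.

## 4. The Bayesian lasso

If each coefficient is measured in units of its least-squares standard error, the lasso posterior becomes

$$p(u)\propto\gamma(u)\exp\Big(-\sum_{j\le d}\lambda_j|u_j|\Big),\qquad\gamma=\mathcal N(b,R),\tag{9}$$

where $R$ is a correlation matrix.

**Theorem 4.** *Let $\kappa\ge1$. Suppose that the eigenvalues of $R$ lie in $[1/\kappa,\kappa]$ and that $0\le\lambda_j\le\tau$ for all $j$. Suppose also that $\lambda_j\ge\tau/\kappa$ and $|\mathbb E_pu_j|\le\kappa$ on a set $J$ of at least $d/\kappa$ coordinates. There is $c>0$, depending only on $\kappa$, such that*

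$$\varepsilon_{k,\ell}(p)\ge\frac{c\,d\tau^2}{\log^3(1/\tau)}\qquad\text{whenever }\tau\le c\text{ and }\ell\log(k/\tau)\le cd.$$

By (3), the single Gaussian $\gamma$ already has error at most $\kappa d\tau^2/2$. In the range of the theorem, mixtures improve on this bound by at most a logarithmic factor.

*Proof.* Constants depend on $\kappa$. Put $\omega^2=16\kappa\log(1/\tau)$. We compare $p$ and $q$ on the functions $\cos\omega u_j$. (Trigonometric moments are also used for lower bounds by Ma, Wu and Yang 2024.)

*Step 1: the target.* Let $j\in J$. Given the other coordinates, $u_j$ has density $g_s(u-a)e^{-\lambda_j|u|}/z(a)$. Here $s^2\in[1/\kappa,1]$, and $a$ is an affine function of those coordinates whose $\gamma$-variance is at most one. The normalization satisfies $e^{-\lambda_j(|a|+1)}\le z(a)\le1$.

Integration by parts gives $|\mathbb E_pa-\mathbb E_pu_j|\le\lambda_j$. By (3), $a$ is sub-Gaussian with bounded mean. Hence $\mathbb E_pg_s(a)\ge c$ and $\mathbb E_pz(a)^{-1}\le C$.

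Since $e^{-\lambda|u|}$ is the characteristic function of a Cauchy law,

$$\int\cos(\omega u)g_s(u-a)e^{-\lambda_j|u|}du=\int\frac{\lambda_j\cos(at)\,e^{-s^2t^2/2}}{\pi[\lambda_j^2+(\omega-t)^2]}\,dt .$$

The range $|t|>\omega/2$ contributes at most $\tau^2$ in modulus. On the remaining range, the Cauchy density equals $\lambda_j(\pi\omega^2)^{-1}[1+O((1+|t|)/\omega)]$. Uniformly in $a$, the integral is therefore

$$2\lambda_j\omega^{-2}[g_s(a)+O(1/\omega)]+O(\tau^2).$$

Dividing by $z(a)$ and averaging, we obtain for small $\tau$

$$\mathbb E_p\cos\omega u_j\ge c\tau/\omega^2.\tag{10}$$

*Step 2: distant components.* Let $q=\sum_iw_iq_i\in\mathcal Q_{k,\ell}$. We may assume that $K(q|p)\le d\tau^2$. By (3) and Jensen's inequality, $\log\int p^2/\gamma\le2\kappa d\tau^2$. Thus (2) gives $K(q|\gamma)\le Cd\tau^2$.

Put $K_i=K(q_i|\gamma)$ and $\rho=4\log(k/\tau^2)$, and let $B=\{i:K_i>\rho\}$. For $y\ge y'\ge0$ we have $y\log y-y+1\ge y'(\log y'-1)$. Apply this with $y=q/\gamma$ and $y'=\sum_{i\in B}w_iq_i/\gamma$. Using also $-w\log w\le w\rho/4+e^{-\rho/4}$, we find

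$$K(q|\gamma)\ge\sum_{i\in B}w_i(K_i+\log w_i-1)\ge\frac12\sum_{i\in B}w_iK_i-\tau^2 .$$

Hence $\sum_{i\in B}w_iK_i\le Cd\tau^2$.

*Step 3: narrow coordinates.* Call $j$ narrow for $q_i$ if $\operatorname{Var}_{q_i}u_j<1/2$. In coordinates in which $\gamma$ is standard, the $u_j$ correspond to unit vectors $v_j$ with $\sum_jv_jv_j^T\preceq\kappa I$.

Let $\Pi$ project onto the eigenvectors of the covariance of $q_i$ with eigenvalue below $3/4$. The formula for the divergence between normals gives $\operatorname{rank}\Pi\le CK_i$. A narrow coordinate has $|\Pi v_j|^2\ge1/3$. Consequently $q_i$ has at most $3\kappa\operatorname{rank}\Pi\le CK_i$ narrow coordinates.

For components of the same shape, the sets of narrow coordinates are nested. The components outside $B$ thus have at most $C\ell\rho\le d/(2\kappa)$ narrow coordinates altogether. Remove these from $J$, and let $\Psi$ be the sum of $\cos\omega u_j$ over the rest of $J$.

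If $j$ is not narrow for $q_i$, then $|\mathbb E_{q_i}\cos\omega u_j|\le e^{-\omega^2/4}\le\tau^2$. Step 2 therefore gives $\mathbb E_q\Psi\le Cd\tau^2$. On the other hand, (10) gives $\mathbb E_p\Psi\ge cd\tau/\omega^2$. Since $\Psi$ is $\omega\sqrt d$-Lipschitz, (3) yields $K(q|p)\ge cd\tau^2/\omega^6$. □

*Proof of the lower bounds in Theorems 2 and 3.* Let $M=\ell\log k\ge\Lambda$. In (9), take $b=0$, $R=I$, $d=\lceil C_1M\rceil$ and $\lambda_j=\tau=\Lambda/d$. Since $\ell\le k$, the conditions of Theorem 4 hold when $C_1$ is a large absolute constant. Hence

$$\mathcal E_{k,\ell}(\Lambda)\ge\frac{c\Lambda^2}{M\log^3(2M/\Lambda)}.\qquad\square$$

As an illustration, consider $N$ observations, a fixed penalty parameter, and a design $\mathbf X$ for which the eigenvalues of $\mathbf X^T\mathbf X/N$ stay in a compact subset of $(0,\infty)$. Then $\tau\asymp N^{-1/2}$. Suppose that $d/\log^3N\to\infty$, and that a fixed fraction of the posterior means lie within a bounded number of standard errors from zero. An error of $1/N$ then requires $\log k\ge cd$ under locking. Without locking, $\log k=O((1+d/\sqrt N)\log N)$ is enough.

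## 5. A Cox process model

The worst-case targets of Sec. 4 change with $k$, and their densities have kinks. We now show that the gap persists for one fixed posterior with an analytic likelihood.

Let $\gamma$ be the law of a centered stationary Gaussian field $x$ on the torus $\mathbb T^D$, with Fourier variances

$$c_\xi\asymp(1+|\xi|)^{-D-2\nu},\qquad\xi\in\mathbb Z^D,\quad\nu>0 .$$

Let $S(y)=1/(1+e^{-y})$ and $\lambda>0$. We observe the points $s_1,\dots,s_N$ of a Poisson process with intensity $\lambda S(x(s))$ (Adams et al. 2009). The posterior is

$$p(dx)\propto F(x)\gamma(dx),\qquad F(x)=\prod_{i\le N}S(x(s_i))\,\exp\Big[-\lambda\int S(x(s))\,ds\Big].\tag{11}$$

Trial distributions are now mixtures of Gaussian measures on $C(\mathbb T^D)$.

**Theorem 5.** *Fix the prior, $\lambda$ and the data. The following hold as $k\to\infty$, with constants depending on these.*

*(a) For every $\nu>0$, $\varepsilon_{k,k}(p)\le k^{-1+o(1)}$ and $\varepsilon_{k,1}(p)\le C/\log k$.*

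*(b) If $\nu>D/2$, then $\varepsilon_{k,1}(p)\le k^{-1+o(1)}$.*

*(c) If $\nu=D/2$, then $\varepsilon_{k,1}(p)\ge k^{-C/\log\log k}$.*

*(d) If $\nu<D/2$, then $\varepsilon_{k,1}(p)\ge(\log k)^{-C}$.*

The proof is in Appendices B and C. Locked mixtures converge polynomially precisely when the prior standard deviations $\sqrt{c_\xi}$ are summable. The critical case (c) includes the periodic Ornstein–Uhlenbeck state process ($D=1$, $\nu=1/2$) and the planar Matérn field with $\nu=1$. The periodized exponential covariance in the plane falls under (d).

The obstruction in (c) and (d) is the positivity of the mixture weights. Along a localized bump, one can try to deconvolve the posterior by the variance of the components. Unless this variance is appreciably smaller than the prior variance, the result has a negative even moment, which is impossible. A common covariance must therefore be reduced at every location at once. The component means then have to supply the missing variance everywhere, and by (4) their mean squared norm is only $O(\log k)$.

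## 6. Summary and conclusions

(i) For targets of the form (1) with bounded $\Lambda$, unrestricted Gaussian mixtures converge at the rate $k^{-1+o(1)}$, uniformly in the dimension. (ii) With $\ell$ shapes, the worst-case rate is $(\ell\log k)^{-1+o(1)}$. Locking can thus increase the required number of components exponentially, and it does so for the Bayesian lasso under the conditions of Theorem 4. (iii) For the posterior (11), locking preserves a polynomial rate exactly when $\nu>D/2$.

Locking is therefore one cause of poor performance in high dimension, as Zobay (2014) suspected. It is not the only one: by Theorem 1, unrestricted mixtures can also need exponentially many components when $\Lambda$ grows with the dimension.

The results concern the exact KL objective. They make no claim about its pairwise surrogate or about the convergence of optimization routines. The logarithmic gaps in Theorems 1 and 2, and the exact rates in Theorem 5, remain open.

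## Appendix A: Proof of Proposition 2

Fix $x$ and write $b_i=v_i^Tx+h_iz_i$. In the variables $(j,n,z)$, the intensity (8) is at most $5t\lambda_jh_ng_1(z)\,dz$. Thus $\theta$ can be realized as a subset of a Poisson process $\Theta$ with the latter intensity, whose law does not depend on $x$.

With $\zeta=\sum_{i\in\theta}z_iv_i/h_i$, Proposition 1 gives

$$q_\theta(x)=(2\pi)^{-d/2}\det(I+A)^{1/2}e^{-Q/2},\qquad Q=(x-\zeta)^T(I+A)^{-1}(x-\zeta).$$

The determinant is at most $\prod_{i\in\Theta}(1+h_i^{-2})$. By (5) and a shift of the variables $s_i$,

$$Q=\min_s\Big\{\big|x-\sum_{i\in\theta}s_iv_i\big|^2+\sum_{i\in\theta}(h_is_i-z_i)^2\Big\}.$$

Call a point *fine* if $h_i<2$ and *coarse* otherwise. We drop the penalty terms of the fine points. For the coarse points we use

$$(hs-z)^2\ge\frac{h^2s^2}{h+1}-\frac{z^2}h\ge\frac{hs^2}2-\frac{z^2}h .$$

Replacing $\theta$ by $\Theta$ can only decrease the resulting lower bound.

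From now on, sums and products run over $\Theta$. Let $U$ be the span of the directions of the fine points, and let

$$\Gamma=\Big(I+G+\sum_{\rm coarse}2v_iv_i^T/h_i\Big)^{-1}.$$

A second application of (5) gives

$$Q+\sum_{\rm coarse}z_i^2/h_i\;\ge\;\min_{u\in U}(x-u)^T\Gamma(x-u)\;=\;x^T\Gamma^{1/2}(I-\Pi)\Gamma^{1/2}x,$$

where $\Pi$ is the orthogonal projection onto $\Gamma^{1/2}U$. Lemma 2 also applies to $\tilde p$, and shows that $\tilde p(x)\le e^{3\Lambda/2}(2\pi)^{-d/2}e^{-x^T\Gamma x/2}$.

The quantity to be bounded is $\int\tilde p(x)^{1-\beta}\,\mathbb E[q_\theta(x)^\beta\mid X=x]\,dx$. We insert the preceding estimates and integrate over $x$ first. The Gaussian integral equals

$$\det(\Gamma)^{-1/2}(1-\beta)^{-\dim U/2}\le e^{\Lambda/2}\prod_{\rm coarse}e^{1/h_i}\prod_{\rm fine}(1-\beta)^{-1/2}.$$

The quantity is therefore at most $e^{2\Lambda}\,\mathbb E\prod_{i\in\Theta}f(h_i,z_i)$, where

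$$f(h,z)=\begin{cases}(1-\beta)^{-1/2}(1+h^{-2})^{\beta/2},&h<2,\\ \exp[(2+z^2/2)/h],&h\ge2.\end{cases}$$

By Campbell's formula, the expected product is at most $\exp\{5t\Lambda\sum_nh_n[\mathbb Ef(h_n,Z)-1]\}$.

The fine levels contribute at most $C_\beta\sum_{h_n<2}h_n^{1-\beta}\le C_\beta$ to the sum. At a coarse level, $\mathbb Ef(h,Z)=e^{2/h}(1-1/h)^{-1/2}\le1+C/h$. There are at most $\log_2H$ coarse levels, and $H\ge2$. This proves the proposition. □

## Appendix B: Upper bounds for the Cox process

In both remaining appendices, constants may depend on the posterior. For the standard facts on Gaussian measures we refer to Bogachev (1998).

*Proof of Theorem 5(a).* Define $F_M$ from $F$ by replacing $x$ with its projection onto the frequencies $|\xi|\le M$, and the integral with the average over a grid of spacing $1/M$. Let $p_M\propto F_M\gamma$.

We have $F_M\to F$ in $\gamma$-probability, $F_M\le1$ and $1/F\in L^1(\gamma)$. Hence $\int p_M^2/p\to1$. A mixture on the retained frequencies can be extended by the prior on the others. By (2), it suffices to prove finite-dimensional bounds that are uniform in $M$, with exactly equal covariances in the locked case.

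The functions $\log S$ and $S$ are 1-Lipschitz. The finite-dimensional part of $p_M$ thus lies in $\mathcal P(\Lambda)$ with $\Lambda=1+(N+\lambda)(\sum_\xi c_\xi)^{1/2}$. The constructions of Secs. 3.2 and 3.3 now give (a). □

*Proof of Theorem 5(b).* We work on the retained frequencies and omit the index $M$. We deconvolve by adding imaginary noise, as in Stefanski (1989).

On the tube $\|\operatorname{Im}x\|_\infty\le1$, the function $\log F$ is holomorphic and $C_1$-Lipschitz in the supremum norm, for some $C_1\ge1$. Fix $0<\kappa<\nu-D/2$ and a small $\delta>0$. Let $W,W'$ be independent centered stationary Gaussian fields with Fourier variances $n_\xi=\delta^2(1+|\xi|)^{-D-2\kappa}$. Dudley's bound and Gaussian concentration give $\mathbb P(\|W\|_\infty>u)\le Ce^{-cu^2/\delta^2}$. Define

$$g(y)=\mathbb E\big[F(y+iW);\,\|W\|_\infty\le1/C_1\big],\qquad\tilde F(x)=\mathbb Eg(x+W').$$

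The function $g$ is real by the symmetry $W\mapsto-W$. It is positive because the phase of $F(y+iW)$ is at most $1<\pi/2$ in modulus.

The law of $V=W'+iW$ is invariant under multiplication by complex numbers of modulus one. By the mean value property,

$$\mathbb E\big[F(x+V);\,\|V\|_\infty\le1/C_1\big]=F(x)\,\mathbb P(\|V\|_\infty\le1/C_1).$$

On the rest of the event $\|W\|_\infty\le1/C_1$ we have $|F(x+V)|\le F(x)e^{C_1\|V\|_\infty}$. Thus $|\tilde F/F-1|\le Ce^{-c/\delta^2}$ uniformly in $x$. Taking $\delta^2=c/\log k$, we find that $p'\propto\tilde F\gamma$ satisfies $K(p'|p)\le C/k$.

Reweight the law of $(X,Y)=(X,X+W')$, with $X\sim\gamma$, by $g(Y)$. Then $X$ has law $p'$. Its conditional law $q_y$ is unchanged by the reweighting, so it is normal with a covariance that does not depend on $y$.

In each Fourier mode, $x$ minus the mean of $q_{x+w}$ is affine in $x$ with slope $n_\xi/(c_\xi+n_\xi)$. Hence $\int q_{x+w}(x)\,dx=\prod_\xi(1+c_\xi/n_\xi)$ for every $w$. Since $g(x+w)/\tilde F(x)\le Ce^{C_1\|w\|_\infty}$, we obtain

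$$\mathbb E\frac{q_Y(X)}{p'(X)}=\mathbb E_{W'}\!\int q_{x+W'}(x)\frac{g(x+W')}{\tilde F(x)}\,dx\le C\prod_\xi\Big(1+\frac{c_\xi}{n_\xi}\Big)\le\exp\big(C\delta^{-D/(\nu-\kappa)}\big).$$

As $D<2(\nu-\kappa)$, the right side is $k^{o(1)}$. Lemma 1 with $\beta=1$ completes the proof. □

## Appendix C: Lower bounds for the Cox process

### C.1. Reduction to a local estimate

Let $\nu\le D/2$, and let $q=\sum_iw_iq_i$ be locked, with $w_i>0$ and $K(q|p)\le\varepsilon\le1$. Each $q_i$ is absolutely continuous with respect to $\gamma$. By the Feldman–Hájek theorem, the proportional covariances of the $q_i$ must then be equal.

The means $\mu_i$ lie in the Cameron–Martin space $\mathcal H$ of $\gamma$, whose norm is equivalent to the Sobolev norm of order $\varsigma=\nu+D/2$. Moreover, $K(q_i|\gamma)\ge\|\mu_i\|_{\mathcal H}^2/2$. Since $p\le C\gamma$, (4) gives

$$\sum_iw_i\|\mu_i\|_{\mathcal H}^2\le2\log k+C.\tag{C.1}$$

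Fix smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ and disjoint compact supports in $(0,1)^D$, each equal to one on some open set. For a dyadic cube $Q=s_Q+r[0,1]^D$, put $g_{Q,e}(s)=r^\nu\chi_e((s-s_Q)/r)$. We claim that

$$\sum_{Q,e}\langle g_{Q,e},\mu\rangle_{\mathcal H}^2\le C\|\mu\|_{\mathcal H}^2,\tag{C.2}$$

where the sum runs over dyadic cubes of all sizes.

To see this, let $u_n$ be a combination of the $g_{Q,e}$ with $r=2^{-n}$, and let $A_n$ be the Euclidean norm of its coefficients. The supports are disjoint, so $\|u_n\|_{H^j}\le C2^{n(j-\varsigma)}A_n$ for $j=0$ and for a fixed integer $j>\varsigma$. The part of $u_n$ with $1+|\xi|\in[2^l,2^{l+1})$ therefore has $\mathcal H$-norm at most $C2^{-c|l-n|}A_n$. Young's inequality gives $\|\sum_nu_n\|_{\mathcal H}^2\le C\sum_nA_n^2$, which is the dual form of (C.2).

**Proposition 3.** *Let $a=\min(\nu,1)/5$. There are constants $r_0,m_0,c>0$ and $C_0\ge1$ with the following property. Let $Q$ have side $r\le r_0$ and no data point in its interior. Let $m$ be a multiple of 4 with $m_0\le m\le r^{-a}$, and suppose that $\varepsilon\le r^{C_0m}$. Then*

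$$\sum_iw_i\sum_{e=1,2}\langle g_{Q,e},\mu_i\rangle_{\mathcal H}^2\ge c\,m\,r^{2\nu+2D/m}.$$

*Proof of Theorem 5(c) and (d).* We may assume that $\varepsilon$ is small. For small $r$, at least $r^{-D}/2$ cubes of side $r$ are free of data points.

If $\nu<D/2$, fix a multiple $m\ge m_0$ of 4 with $2\nu+2D/m<D$. Take the smallest dyadic $r$ with $\varepsilon\le r^{C_0m}$. Summing Proposition 3 over the cubes of side $r$ and using (C.1) and (C.2), we get $1+\log k\ge c\,\varepsilon^{-c}$. This proves (d).

If $\nu=D/2$, write $\varepsilon=e^{-L}$. Use all $r=2^{-n}$ with $a^{-1}\log_2L\le n\le\sqrt L$, and take $m=4\lfloor L/(4C_0n)\rfloor$ at level $n$. For large $L$ the conditions of the proposition hold. Also $m\ge cn$, so that $r^{2D/m}\ge c$. Consequently

$$1+\log k\ge c\sum_nL/n\ge cL\log L .$$

Hence $L\le C\log k/\log\log k$, which proves (c). □

### C.2. A negative derivative

Let $\chi=a_1\chi_1+a_2\chi_2$, where $|a_1|,|a_2|\le1$ and one of them equals one. For a measurable real function $y$ on $[0,1]^D$ and $0<V\le1$, define

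$$A(z)=\lambda\int[S(y(u)+z\chi(u))-S(y(u))]\,du,\qquad f(z)=e^{-VA(z)}.$$

Put $\rho=mV^{2/m}/40000$, and let $\mathcal L[f]$ be the $m$th derivative of $e^{\rho z^2/2}f(z)$ at $z=0$.

**Lemma 3.** *Let $m$ be a sufficiently large multiple of 4, and let $Vm^4$ be sufficiently small. Then $|\mathcal L[f]|\le Cm^m$. If $y$ takes values in $[1/(20m),1/(10m)]$, then*

$$\mathcal L[f]\le-cV(m/50)^m.$$

*Proof.* The first bound is Cauchy's estimate on the circle $|z|=1$.

For the second, note that $\mathcal L[e^{itz}]=P(t)$, where $P(t)=\rho^{m/2}\mathrm{He}_m(t/\sqrt\rho)$ and $\mathrm{He}_m$ is the monic Hermite polynomial for the standard normal law. Put $T=m/100$. The polynomial $P$ is monic and even. Its zeros are real, with modulus at most $2\sqrt{\rho m}=TV^{1/m}$. Consequently:

- $0\le P(0)\le VT^m$;
- $|P(t)|\le\max(|t|,T)^m$, and $|P'(t)|\le mT^{m-1}$ for $|t|\le T$;
- $P(t)\ge0$ for $|t|\ge T$, and $P(t)\ge(t/2)^m$ for $t\ge m$.

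Since $2e^\pi<50$, we have

$$\mathcal I:=\int_T^{10m}P(t)e^{-\pi t}dt\ge c(m/50)^m=c\,2^mT^m,\qquad\int_{10m}^\infty t^me^{-3t}dt\le T^m.\tag{C.3}$$

Write $f=1-VA+R$. The classical identity $S(y)=\frac12+\int_0^\infty\sin(ty)/\sinh(\pi t)\,dt$ gives

$$\mathcal L[A]=\lambda\int\!\!\int_0^\infty\frac{\sin(ty(u))}{\sinh\pi t}\,[P(t\chi(u))-P(0)]\,dt\,du .$$

The sine is nonnegative for $t\le10m$, and at least $c$ for $T\le t\le10m$. Moreover $P\ge-T^m$ everywhere, and $\chi=1$ on a set of measure at least $c$. Using (C.3) for the range $t>10m$, we obtain $\mathcal L[A]\ge c\,\mathcal I-CT^m$.

It remains to estimate $R$, which satisfies $R(0)=0$ and $R'=VA'(1-f)$. On the strip $|\operatorname{Im}z|\le\pi(1-1/m)$ we have $|S(z)|\le Cm$ and $|S'(z)|\le Cm^2e^{-|\operatorname{Re}z|}$. Thus $|1-f|\le CVm$ on this strip, and $|A'|$ has integral at most $Cm^2$ along each horizontal line in it. Shifting the contour in the Fourier transform yields

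$$|\widehat{R'}(t)|\le CV^2m^3e^{-\pi(1-1/m)|t|}.$$

We apply Fourier inversion and split the integral at $|t|=T$ and $|t|=10m$. This gives

$$|\mathcal L[R]|\le\int|\widehat{R'}(t)|\,\frac{|P(t)-P(0)|}{|t|}\,dt\le CV^2m^4(\mathcal I+T^m).$$

Altogether, $\mathcal L[f]\le-cV\mathcal I+CVT^m+CV^2m^4\mathcal I$. The claim follows from (C.3). □

### C.3. Proof of Proposition 3

Throughout, $r_0$ is taken sufficiently small.

*Step 1: choice of direction.* Let $Y=x(s_Q)$. For $h\in\mathcal H$, let $\hat h$ be the associated measurable linear functional. Under $q_i$ it is normal with mean $\langle h,\mu_i\rangle_{\mathcal H}$.

Choose a unit vector $h$ in the span of $g_{Q,1}$ and $g_{Q,2}$ such that $\hat h$ and $Y$ are uncorrelated under the common covariance of the $q_i$. They are then independent under every component.

After a change of sign, $h(s)=\sigma\chi((s-s_Q)/r)$ with $\chi$ as in Sec. C.2 and $\sigma>0$. We have $\sigma\asymp r^\nu$. Indeed, the lower bound follows from (C.2). For the upper bound, note that the Fourier coefficients of $h$ are at most $\sigma r^D$ in modulus, so that at least half of $\|h\|_{L^2}^2\asymp\sigma^2r^D$ lies at frequencies $|\xi|\ge c/r$.

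Let $V=r^D$, and let $f_x$ be the function $f$ of Sec. C.2 for $y(u)=x(s_Q+ru)$. Note that $Vm^4\le r^{1/5}$ and $m\sigma^2\le Cr^{\nu}$. Since $h$ vanishes at $s_Q$ and at the data points, a shift by $zh$ preserves $Y$ and multiplies $F(x)$ by $f_x(\sigma z)$. For any event $E$ determined by $Y$, the Cameron–Martin formula therefore gives

$$\mathbb E_p\big[e^{z\hat h-z^2/2};E\big]=\mathbb E_p[f_x(\sigma z);E].\tag{C.4}$$

By analytic continuation this holds for complex $|z|\le1/\sigma$.

Let $v$ be the variance of $\hat h$ under each component. Take $z=\mathrm i$ in (C.4), with $E$ the whole space. Pinsker's inequality then gives

$$e^{-v/2}\sum_iw_ie^{\mathrm i\langle h,\mu_i\rangle_{\mathcal H}}=e^{-1/2}\big[1+O(V\sigma+\sqrt\varepsilon)\big].\tag{C.5}$$

In particular, $v\le2$.

*Step 2: the variance satisfies $v<1-\rho\sigma^2$.* Suppose that it does not. Define

$$\psi=\frac{\partial^m}{\partial z^m}\exp\big[z\hat h-(1-\rho\sigma^2)z^2/2\big]\Big|_{z=0},\qquad E=\Big\{\frac{6}{100m}\le Y\le\frac{8}{100m}\Big\}.$$

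Then $\mathbb E_{q_i}\psi$ is the $m$th moment of a normal law with variance $v-1+\rho\sigma^2\ge0$. By independence, $\mathbb E_{q_i}[\psi;E]\ge0$ for every $i$.

Delete the components with $|\langle h,\mu_i\rangle_{\mathcal H}|>1/\sigma$, and call the remaining measure $q'$. The deleted weight is at most $2q(|\hat h|>1/\sigma)$. Since $p\le C\gamma$, it follows that

$$\|p-q'\|_1\le C\big(\sqrt\varepsilon+e^{-1/(2\sigma^2)}\big).$$

We have $\psi^2\le\mathbb E_Z(|\hat h|+|Z|)^{2m}$. The integral of $\psi^2$ under $p$ or $q'$ is thus at most $C(2/\sigma)^{2m}$. By Cauchy–Schwarz,

$$\mathbb E_p[\psi;E]\ge-C(2/\sigma)^m\big(\varepsilon^{1/4}+e^{-1/(4\sigma^2)}\big)>-V\sigma^m,\tag{C.6}$$

provided that $C_0$ is large. Here we used $\varepsilon\le r^{C_0m}$ and $m\le r^{-a}$.

On the other hand, (C.4) gives $\mathbb E_p[\psi;E]=\sigma^m\,\mathbb E_p[\mathcal L[f_x];E]$. Jensen's inequality shows that $\mathbb E_\gamma[F\mid Y]\ge c$ for $|Y|\le1$. Hence $p(E)\ge c/m$.

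Let $B$ be the event that $x$ oscillates by more than $1/(100m)$ on $Q$. The paths of $\gamma$ are Hölder continuous with exponent $5a/2$. Fernique's theorem therefore gives

$$p(B)\le C\exp(-cr^{-5a}/m^2)\le C\exp(-cr^{-3a}).$$

On $E\setminus B$ the second bound of Lemma 3 applies, and on $B$ we use the first. Since $m\le r^{-a}$, the contribution of $B$ is negligible compared with $V(m/50)^m/m$. Thus

$$\mathbb E_p[\psi;E]\le-c\,V\sigma^m(m/50)^m/m\le-V\sigma^m$$

for $m\ge m_0$. This contradicts (C.6).

*Step 3: the means supply the missing variance.* Take real parts in (C.5) and use $\cos u\ge1-u^2/2$. By Step 2,

$$\sum_iw_i\langle h,\mu_i\rangle_{\mathcal H}^2\ge\rho\sigma^2/2-C(V\sigma+\sqrt\varepsilon).$$

Since $\nu\le D/2$, we have $V\sigma\le C\sigma^2V^{1/2}$. For $m\ge8$ this is negligible compared with $\rho\sigma^2$, and so is $\sqrt\varepsilon$. The right side is therefore at least $c\,m\,r^{2\nu+2D/m}$. Finally, $h$ is a combination of $g_{Q,1}$ and $g_{Q,2}$ with bounded coefficients, which proves the proposition. □
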